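\documentclass[12pt]{article}
\usepackage[vmargin=1.18in,hmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\title{\textbf{A short proof of consistency and optimal rates for density estimation with atoms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

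\begin{document}
\maketitle

\begin{abstract}
When data come from a mixture of a density and an unknown discrete distribution, the density can be estimated by deleting all repeated values and smoothing the rest. Saha and Ramdas proved that the resulting kernel estimator is consistent in $L_1$, and that it attains the usual rate if no atom is too light. We give a simpler proof. One identity and Jensen's inequality bound the risk directly by that of the ordinary kernel estimator with the same sample size and bandwidth. No tail bound, inverse moment or conditioning on the number of retained points is needed. The bound is explicit, and it gives the rate under a weaker condition that allows infinitely many atoms. The same identity leads to a single proof of their four theorems on density functionals.
\end{abstract}

\section{Introduction}

The kernel density estimator (KDE) is inconsistent when the sampling distribution has atoms, since it places a spike at each of them. \citet{SR} proposed a remedy that requires no knowledge of the atoms: keep only the values that occur once. This paper simplifies the analysis of their method.

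To fix notation, let
\[
X_1,\dots,X_n\stackrel{\text{i.i.d.}}{\sim}(1-\pi)F+\pi H,\qquad \pi\in[0,1).
\]
Here $F$ has a Lebesgue density $f$ on $\R^d$, and $H$ gives mass $p_a>0$ to each point $a$ of a countable set $\cS$. We keep $\pi$ and $F$ fixed, while $H$ may depend on $n$. A \emph{kernel} is an integrable, possibly signed, function $K$ with $\int K=1$. Put $\kappa=\|K\|_1$ and $K_h(z)=h^{-d}K(z/h)$, and for $A\subseteq[n]=\{1,\dots,n\}$ define
\begin{equation}\label{eq:kde}
\hat f_A(x)=\frac1{|A|\vee1}\sum_{i\in A}K_h(x-X_i).
\end{equation}
The estimator of Saha and Ramdas is $\hat f_{\cU}$, where $\cU=\{i:X_i\ne X_l\text{ for all }l\ne i\}$ indexes the \emph{singletons}.

There are two obstacles to its analysis: some singletons are atoms, and the denominator $|\cU|$ is random and depends on how many of them there are. Our approach is to center the summands and clear the denominator. What remains is a sub-sum of the centered sum in an ordinary KDE, plus one bounded term for each atomic singleton. Both can be bounded directly in expectation.

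\subsection{Related works}

\subsubsection{The original proof}
The closest work is \citet{SR}, whose proof is the only earlier one that we know. They redraw the atomic singletons from $F$, which produces a KDE with a random sample size. To bound the effect of redrawing, they separate numerator and denominator by Cauchy--Schwarz and control an inverse moment of $|\cU|$ by Hoeffding's inequality. To bound the risk of the new KDE, they sum over the values of $|\cU|$ and use Hoeffding's inequality again.

We borrow two things from them: the idea of redrawing, and the quantity $\delta_n$ in \eqref{eq:delta}. The difference is that we redraw \emph{all} atomic observations and then average the new draws out. Our comparison sample therefore has size exactly $n$, and the four steps just listed disappear. So does a square-root loss in $\delta_n$.

\subsubsection{Other methods for mixed data}
\citet{LOF} use Tweedie kernels for data with an atom at zero. \citet{PR} estimate both components of a mixture with separated atoms by Fourier methods. These papers study different estimators, and the results below place no restriction on the locations of the atoms.

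\subsubsection{Classical tools}
Consistency of the ordinary KDE for every density is taken from \citet{Dev}, and its rate is a textbook calculation \citep{Tsy}. Our use of Jensen's inequality is the standard fact that adding independent centered terms cannot decrease an expected norm. The link between singletons and unseen mass goes back to \citet{Good}; see also \citet{BK}.

\subsubsection{Functional estimation and stability}
The functional estimators of Saha and Ramdas adapt those of \citet{KKPWR}, whose first-order expansion we also use. To handle leave-one-out averages, we use a covariance argument from the stability analysis of cross-validation \citep{KKV,KLVV,BBJM}, and we give it in full.

\subsection{Contributions and outline}
\begin{itemize}
\item We prove the main theorem of \citet[Theorem 2.2]{SR} through a finite-sample inequality. Its proof (Appendix~\ref{app:kde}) takes two paragraphs and uses no lemma.
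\item We replace their lower bound on the lightest atom by a weaker condition, which is necessary in general.
\item We derive their Theorems 4.2--4.5 from one argument, without quoting any atom-free theorem about functionals.
\end{itemize}
Section~\ref{sec:kde} treats density estimation. Section~\ref{sec:meth} describes the functional estimators, Section~\ref{sec:theory} states their properties, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Density estimation in the presence of atoms}\label{sec:kde}

Rates are stated over the usual smoothness classes.

\begin{definition}
Let $s>0$ and $\ell=\lceil s\rceil-1$. A function belongs to the H\"older class $\Sigma(s,L)$ if it is $\ell$ times differentiable and $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L|x-y|^{s-\ell}$ for all $x,y$ in its domain and all $|\alpha|=\ell$. It belongs to $\Sigma(s,L,B_0,B)$ if also $0<B_0<f<B$. A kernel has order $m$ if $\int z^\alpha K(z)\,dz=0$ for $1\le|\alpha|\le m$.
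\end{definition}

The discrete component matters only through the probability that $X_1$ is an atomic singleton,
\begin{equation}\label{eq:delta}
\delta_n=\sum_{a\in\cS}\pi p_a(1-\pi p_a)^{n-1}.
\end{equation}
For their rates, Saha and Ramdas assume that $\cS$ is finite and that
\begin{equation}\label{eq:mass}
\min_{a\in\cS}p_a\ge\frac1\pi\Big(1-(cn^{-\gamma})^{\frac1{n-1}}\Big)
\end{equation}
for some $c>0$ and a suitable $\gamma$. This says that $(1-\pi p_a)^{n-1}\le cn^{-\gamma}$ for every $a$, so it implies $\delta_n\le cn^{-\gamma}$.

Let $\hat f^\circ$ be the ordinary KDE with the same $K$ and $h$, computed from $n$ independent draws from $F$. Write $\varepsilon_n=\E\|\hat f^\circ-f\|_1$ for its risk.

\begin{theorem}\label{thm:kde}
For every density $f$, discrete distribution $H$, kernel $K$, bandwidth $h>0$ and $n\ge1$,
\begin{equation}\label{eq:oracle}
\E\|\hat f_{\cU}-f\|_1\le\frac{3\varepsilon_n+2\kappa\delta_n+\kappa n^{-1/2}}{1-\pi}.
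\end{equation}
This has the following consequences.
\begin{enumerate}
\item[(i)] If $H$ is fixed, $h\to0$ and $nh^d\to\infty$, then $\E\|\hat f_{\cU}-f\|_1\to0$.
\item[(ii)] Let $f\in\Sigma(s,L)$ on $\R^d$ have compact support. Let $K$ have order $\lfloor s\rfloor$, with $\int K^2<\infty$ and $\int|z|^s|K(z)|\,dz<\infty$, and let $h\asymp n^{-\frac1{2s+d}}$. If \eqref{eq:mass} holds with $\gamma=\frac{2s}{2s+d}$, or more generally if $\delta_n=\cO(n^{-\frac s{2s+d}})$, then
\[
\E\|\hat f_{\cU}-f\|_1=\cO\big(n^{-\frac s{2s+d}}\big).
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) contain Theorem 2.2 of \citet{SR}. We have written $h^d$ where they use the one-dimensional normalization $h$, and $s$ for their unspecified moment exponent $\beta$. We have also made explicit that $f$ is smooth across the boundary of its support. Some such convention is needed even without atoms, since the uniform density on $[0,1]$ has $L_1$ bias of order at least $h$. The choice of convention does not affect our argument. Inequality \eqref{eq:oracle} uses no smoothness, and its proof is unchanged if the $L_1$ errors are taken over a fixed subset of $\R^d$. It therefore transfers the atom-free rate whenever that rate holds.

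The condition on $\delta_n$ in (ii) cannot be weakened in general. Suppose that $K$ is supported in the unit ball and that all atoms are farther than $2h$ from the support of $f$. If there are $M$ atomic singletons, then $\hat f_{\cU}$ puts mass $M/(|\cU|\vee1)\ge M/n$ at distance more than $h$ from that support. Hence the risk is at least $\E M/n=\delta_n$.

The condition also allows infinite supports, because $\delta_n\le\sum_a\min(p_a,1/n)$. For example, a Poisson distribution has $\delta_n=\cO(n^{-1}\log n)$.

\section{Estimators of density functionals}\label{sec:meth}

We next recall the four functional estimators of \citet{SR}, in a notation that lets us analyze them together.

\subsection{Preliminaries}
There are $J\in\{1,2\}$ independent samples. Sample $j$ consists of i.i.d.\ draws $X^j_1,\dots,X^j_{n_j}$ from $(1-\pi_j)F_j+\pi_jH_j$. Its singletons are indexed by $\cU_j$, and we write $\delta^{(j)}$ for its value of \eqref{eq:delta}. The densities $f=(f_j)_{j\le J}$ vanish outside a compact set $\cX$. Whenever we discuss functionals, integrals and norms are over $\cX$.

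For an $\R^J$-valued function $g$, let
\[
T(g)=\phi\Big(\int\nu(g)\Big),\qquad D_g(x)=\phi'\Big(\int\nu(g)\Big)\nabla\nu(g(x)),
\]
where $\phi:\R\to\R$ and $\nu:\R^J\to\R$ are Lipschitz and twice differentiable. The gradient $D_g=(D_g^j)_{j\le J}$ is bounded uniformly in $g$ and $x$. The influence functions of $T$ are
\begin{equation}\label{eq:psi}
\psi_j(x;g)=D^j_g(x)-\int D^j_g\,g_j .
\end{equation}

To permit boundary correction, we allow $K_h(x-y)$ in \eqref{eq:kde} to be replaced by any measurable $k_h(x,y)$ such that
\begin{equation}\label{eq:smoother}
\sup_y\|k_h(\cdot,y)\|_1=\cO(1),\qquad \sup_y\|k_h(\cdot,y)\|_2^2=\cO(h^{-d})\qquad(0<h\le1).
\end{equation}
Every square-integrable kernel qualifies. Sample $j$ uses a bandwidth $h_j\le1$, and its smoothing bias is $b_j=\|\int k_{h_j}(\cdot,y)f_j(y)\,dy-f_j\|_2$.

\subsection{A common form for the estimators}
In each sample, fix a training block $I_j\subseteq[n_j]$ and a test block $I_j'\subseteq[n_j]$. A \emph{round} $r$ picks a test index $i_j(r)\in\cU_j\cap I_j'$ for every $j$ and returns
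\begin{equation}\label{eq:round}
T(g^r)+\sum_j\psi_j\big(X^j_{i_j(r)};g^r\big),
\end{equation}
where $g^r_j$ is the estimator \eqref{eq:kde} built from the indices $(\cU_j\cap I_j)\setminus\{i_j(r)\}$ of sample $j$.
\begin{itemize}
\item \emph{Data splitting (DS).} Take $I_j=[\lfloor n_j/2\rfloor]$ and $I_j'=[n_j]\setminus I_j$, and average \eqref{eq:round} over all choices of test indices. Repeat with the blocks exchanged, and take the mean of the two results.
\item \emph{Leave-one-out (LOO).} Take $I_j=I_j'=[n_j]$, and average \eqref{eq:round} over $\max_j|\cU_j|$ rounds, in which $i_j(r)$ runs cyclically through $\cU_j$.
\end{itemize}
If some block has no singleton, any bounded convention may be used, including that of \citet{SR}.

\section{Asymptotic properties of the functional estimators}\label{sec:theory}

We use the following regularity condition, where $\mathbb V_j$ denotes variance under $X\sim F_j$.

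\begin{assumption}\label{ass}
For each $j$ and all square-integrable $g,g'$,
\[
\mathbb V_j\big(\psi_j(X;g)-\psi_j(X;g')\big)=\cO(\|g-g'\|_2^2).
\]
\end{assumption}

This is Assumption 4.1 of \citet{SR}, with the second moment weakened to a variance. Since $D$ is bounded, it is a restriction only when $\|g-g'\|_2$ is small. They apply it to pairs of density estimates. We do so only for LOO, and for DS the case $g'=f$ suffices. The assumption holds whenever $\phi$ and $\nu$ have bounded second derivatives and the $f_j$ are bounded.

\begin{theorem}\label{thm:func}
Let each $f_j$ be continuous on $\cX$ with $0<B_0<f_j<B$, and let Assumption~\ref{ass} hold. Put
\[
\rho=\sum_j\Big(b_j^2+\frac1{n_jh_j^d}+\delta^{(j)}\Big).
\]
Then the DS and LOO estimators satisfy $\E|\hat T-T(f)|=\cO\big(\rho+\sum_jn_j^{-1/2}\big)$.

Suppose also that $N=\sum_jn_j\to\infty$, $n_j/N\to\zeta_j>0$ and $\rho=o(N^{-1/2})$. Then the DS estimator, and for $J=1$ also the LOO estimator, satisfy
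\begin{equation}\label{eq:clt}
\sqrt N\big(\hat T-T(f)\big)\xrightarrow{d}\mathcal N\Big(0,\ \sum_j\frac{\mathbb V_j(\psi_j(X;f))}{\zeta_j(1-\pi_j)}\Big).
\end{equation}
\end{theorem}

Theorems 4.2--4.5 of \citet{SR} follow by substitution.

\begin{corollary}\label{cor}
Let $f_j\in\Sigma(s,L,B_0,B)$ on $\cX$, let $h_j\asymp n_j^{-\frac1{2s+d}}$, and let Assumption~\ref{ass} hold. Put $\theta=\min\{\frac{2s}{2s+d},\frac12\}$, and let all $n_j\to\infty$.
\begin{enumerate}
\item[(i)] If the $H_j$ are fixed and $b_j\to0$, then $\E|\hat T-T(f)|\to0$. The condition on $b_j$ is automatic when $k_h(x,y)=K_h(x-y)$.
\item[(ii)] Let $b_j=\cO(h_j^s)$. If each sample satisfies \eqref{eq:mass} with $\gamma=\frac{6s}{2s+d}$, or more generally if $\delta^{(j)}=\cO(n_j^{-\theta})$, then $\E|\hat T-T(f)|=\cO(\sum_jn_j^{-\theta})$.
\item[(iii)] Let $b_j=\cO(h_j^s)$, $s>d/2$ and $n_j/N\to\zeta_j>0$. If the $H_j$ are fixed with finite support, or more generally if $\delta^{(j)}=o(n_j^{-1/2})$, then \eqref{eq:clt} holds for DS and for one-sample LOO.
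\end{enumerate}
\end{corollary}

The bound $b_j=\cO(h_j^s)$ is implicit in \citet{SR}. Their proofs take the atom-free mean integrated squared error to be $\cO(h_j^{2s})$, and that error is at least $b_j^2$. For densities bounded away from zero, the bound generally requires boundary correction, which is why we allow \eqref{eq:smoother}. Also, their two-sample limit is printed with the factor $\sqrt{n_1}$. The variance that they state corresponds to $\sqrt{n_1+n_2}$, as in \citet{KKPWR} and in \eqref{eq:clt}. Table~\ref{tab} compares the conditions on the atoms.

\begin{table}[ht]
\centering
\caption{Conditions on the discrete component of a sample of size $n$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Conclusion & \citet{SR} & This paper\\
\midrule
Consistency & fixed $H$ & $\delta_n\to0$\\[2pt]
KDE rate & finite $\cS$, \eqref{eq:mass} with $\gamma=\frac{2s}{2s+d}$ & $\delta_n=\cO(n^{-\frac s{2s+d}})$\\[2pt]
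Functional rate & finite $\cS$, \eqref{eq:mass} with $\gamma=\frac{6s}{2s+d}$ & $\delta_n=\cO(n^{-\theta})$\\[2pt]
Asymptotic normality & fixed finite $\cS$ & $\delta_n=o(n^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:conc}

Once repeated values are deleted, the $L_1$ risk of a KDE is at most a constant multiple of the atom-free risk, plus terms of order $\delta_n$ and $n^{-1/2}$. The proof uses only that the estimator averages functions of bounded $L_1$ norm, so it applies to histograms as well. It does not cover data-driven bandwidths or nearest-neighbor methods, and it would be useful to have an analogue of \eqref{eq:oracle} for them.

\newpage
\appendix
\section{Mathematical details}

Put $q=1-\pi$, $\cC=\{i:X_i\notin\cS\}$ and $M=|\cU\setminus\cC|$. Since $F(\cS)=0$, an observation falls outside $\cS$ with probability $q$, and it then has law $F$. Since $F$ has no atoms, such an observation is almost surely a singleton. Thus
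\begin{equation}\label{eq:basic}
\cC\subseteq\cU\ \text{ a.s.},\qquad|\cC|\sim\mathrm{Bin}(n,q),\qquad\E M=n\delta_n.
\end{equation}
With two samples, these symbols carry a subscript $j$. Constants implied by $\lesssim$ and $\cO$ do not depend on the sample sizes, the bandwidths or the discrete components, except through stated hypotheses.

\subsection{Auxiliary lemmas}

The first lemma recalls the two classical facts about data without atoms that are substituted into \eqref{eq:oracle}.

\begin{lemma}\label{lem:classical}
If $h\to0$ and $nh^d\to\infty$, then $\varepsilon_n\to0$. If $f$ and $K$ are as in Theorem~\ref{thm:kde}(ii), then $\varepsilon_n\lesssim h^s+(nh^d)^{-1/2}$.
\end{lemma}

\begin{proof}
\citet{Dev} shows that $\|\hat f^\circ-f\|_1\to0$ in probability for every density $f$ and every integrable $K$ with $\int K=1$, provided that $h\to0$ and $nh^d\to\infty$. As $\|\hat f^\circ-f\|_1\le1+\kappa$, the expectation also tends to zero.

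For the rate, Taylor's formula gives $\|K_h*f-f\|_\infty\lesssim h^s$, and independence gives $\E\|\hat f^\circ-K_h*f\|_2^2\le\|K\|_2^2/(nh^d)$. By Cauchy--Schwarz, this proves the bound on the bounded set of points within distance $1$ of the support of $f$. Outside that set $f=0$, and the integral of $|\hat f^\circ|$ is at most $\int_{|z|>1/h}|K|\le h^s\int|z|^s|K(z)|\,dz$.
\end{proof}

The second lemma is needed only for functionals. Atomic singletons may cluster, so their contribution to a KDE can be small in $L_1$ but large in $L_2$. The lemma lets us measure that contribution in $L_1$ and the rest of the error in $L_2$. Define the remainder
\[
R(g)=T(g)-T(f)-\int D_g\cdot(g-f).
\]

\begin{lemma}\label{lem:rem}
Under the hypotheses of Theorem~\ref{thm:func}, whenever $g=f+u+v$,
\[
\|D_g-D_f\|_2^2+|R(g)|\lesssim\|u\|_2^2+\|v\|_1 .
\]
\end{lemma}

\begin{proof}
We first show that, almost everywhere on $\cX$,
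\begin{equation}\label{eq:pointwise}
|D_g-D_f|\lesssim|g-f|+\|g-f\|_1 .
\end{equation}
This is immediate if $\phi$ and $\nu$ have bounded second derivatives. In general, put $w(x,t)=\phi'(\int\nu(f))\,[\nabla\nu(f(x)+t)-\nabla\nu(f(x))]$, a continuous function on $\cX\times\R^J$. Since $\nu$ is Lipschitz, and $\phi'$ is bounded and differentiable at $\int\nu(f)$,
\[
D_g(x)-D_f(x)=w\big(x,g(x)-f(x)\big)+\cO(\|g-f\|_1)
\]
uniformly in $x$ and $g$. Apply this to $g=f+t\one_Q$, where $Q$ is the intersection of $\cX$ with a ball shrinking to a point $x$. For almost every $x\in\cX$, all these sets have volume $|Q|>0$, and
\[
\mathbb V_j(D^j_g-D^j_f)=\big(w_j(x,t)^2f_j(x)+o(1)\big)|Q|,\qquad\|g-f\|_2^2=|t|^2|Q|.
\]
Assumption~\ref{ass} and $f_j>B_0$ now give $|w(x,t)|\lesssim|t|$, which proves \eqref{eq:pointwise}.

Now let $g=f+u+v$ and $\lambda=\|u\|_2^2+\|v\|_1$. As $D$ is bounded, \eqref{eq:pointwise} implies
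\[
|D_g-D_f|\lesssim|u|+\|u\|_1+\min\{1,\,|v|+\|v\|_1\}.
\]
Square, use $\min(1,y)^2\le y$, and integrate over the compact set $\cX$ to get $\|D_g-D_f\|_2^2\lesssim\lambda$. The same bound holds for $g_\tau=f+\tau(u+v)$, $0\le\tau\le1$. Finally,
\[
|R(g)|=\Big|\int_0^1\!\!\int(D_{g_\tau}-D_g)\cdot(u+v)\,dx\,d\tau\Big|\lesssim\sqrt\lambda\,\|u\|_2+\|v\|_1\lesssim\lambda .\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems}

\subsubsection{Proof of Theorem~\ref{thm:kde}}\label{app:kde}

\begin{proof}
Put $f_h=K_h*f$, $\xi_i=K_h(\cdot-X_i)-f_h$ and $Z=\sum_{i\in\cC}\xi_i$. Since $\cC\subseteq\cU$,
\begin{equation}\label{eq:identity}
|\cU|\,(\hat f_{\cU}-f_h)=Z+\sum_{i\in\cU\setminus\cC}\xi_i,
\end{equation}
even when $\cU$ is empty. The functions $\xi_i$ and $\hat f_{\cU}-f_h$ have $L_1$ norm at most $2\kappa$, and $nq\le|\cU|+\big||\cC|-nq\big|$. Therefore
\begin{equation}\label{eq:pathwise}
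nq\,\|\hat f_{\cU}-f_h\|_1\le\|Z\|_1+2\kappa M+2\kappa\big||\cC|-nq\big| .
\end{equation}
By \eqref{eq:basic}, $\E M=n\delta_n$ and $\E\big||\cC|-nq\big|\le\sqrt{nq\pi}\le\sqrt n/2$.

To bound $Z$, replace every observation that lies in $\cS$ by an independent draw from $F$. The result is an i.i.d.\ sample of size $n$ from $F$; let $\hat f^\circ$ be its KDE. The new terms of $n(\hat f^\circ-f_h)$ have mean zero given the original data, so
\[
Z=\E\big[n(\hat f^\circ-f_h)\,\big|\,X_1,\dots,X_n\big],\qquad f_h=\E\hat f^\circ .
\]
Jensen's inequality gives $\|f_h-f\|_1\le\varepsilon_n$ and $\E\|Z\|_1\le n\,\E\|\hat f^\circ-f_h\|_1\le2n\varepsilon_n$. Taking expectations in \eqref{eq:pathwise}, we obtain
\[
\E\|\hat f_{\cU}-f\|_1\le\varepsilon_n+\frac{2\varepsilon_n+2\kappa\delta_n+\kappa n^{-1/2}}q,
\]
which proves \eqref{eq:oracle}.

In case (i), $\delta_n\to0$ by dominated convergence in \eqref{eq:delta}, and $\varepsilon_n\to0$ by Lemma~\ref{lem:classical}. In case (ii), that lemma and the hypothesis show that $\varepsilon_n$, $\delta_n$ and $n^{-1/2}$ are all $\cO(n^{-s/(2s+d)})$.
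\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:func}}

\begin{proof}
We treat the two halves of DS separately, so that until the last step $\hat T$ is an average of \eqref{eq:round} over rounds. A bar denotes such an average.

By \eqref{eq:smoother}, all density estimates are bounded in $L_1$, so $\hat T$ is bounded. We may therefore assume that the $n_j$ are large. Let $\cE$ be the event that $|\cC_j\cap I|\ge q_j|I|/2$ for every $j$ and $I\in\{I_j,I_j'\}$. Chebyshev's inequality gives $\mathbb P(\cE^c)\lesssim\sum_j1/n_j\le\rho$, so it suffices to work on $\cE$. On this event, each training set in sample $j$ has size $\gtrsim n_j$, and each index of that sample is tested in at most a fraction
\begin{equation}\label{eq:weights}
2/|\cU_j\cap I_j'|\lesssim1/n_j
\end{equation}
of the rounds.

Let $\cG$ be the $\sigma$-field generated by the sets $\cC_j$ and the values of the atomic observations. It determines $\cE$ and, almost surely, all training and test indices. Given $\cG$, the remaining observations are independent, and those in sample $j$ have law $F_j$.

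Put $e_j(x;g)=(D^j_g-D^j_f)(x)-\int(D^j_g-D^j_f)f_j$. By \eqref{eq:psi}, for any points $x_j$,
\[
T(g)+\sum_j\psi_j(x_j;g)-T(f)=R(g)+\sum_je_j(x_j;g)+\sum_j\psi_j(x_j;f).
\]
Take $g=g^r$ and $x_j=X^j_{i_j(r)}$, and average over rounds:
\begin{equation}\label{eq:decomp}
\hat T-T(f)=\bar R+\sum_j\bar e_j+\sum_j\bar\psi_j .
\end{equation}

\emph{The first term.} In sample $j$, put $f_{j,h}=\int k_{h_j}(\cdot,y)f_j(y)\,dy$ and
\[
Z_j=\sum_{i\in I_j}\one\{X_i^j\notin\cS_j\}\big(k_{h_j}(\cdot,X_i^j)-f_{j,h}\big).
\]
The summands are independent and centered, so $\E\|Z_j\|_2^2\lesssim n_jh_j^{-d}$. The training set $A$ of any round differs from $\cC_j\cap I_j$ in at most $M_j+1$ indices. As in \eqref{eq:identity},
\[
g_j^r-f_j=\big(f_{j,h}-f_j+Z_j/|A|\big)+v_j,\qquad\|v_j\|_1\lesssim(M_j+1)/n_j .
\]
Lemma~\ref{lem:rem} gives, on $\cE$ and for every round,
\begin{equation}\label{eq:Delta}
\|D_{g^r}-D_f\|_2^2+|R(g^r)|\lesssim\Delta:=\sum_j\Big(b_j^2+\frac{\|Z_j\|_2^2}{n_j^2}+\frac{M_j+1}{n_j}\Big).
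\end{equation}
Since $\E\Delta\lesssim\rho$, we have $\E[|\bar R|\one_{\cE}]\lesssim\rho$.

\emph{The second term.} Fix $j$. Let $\eta_r=e_j(X^j_{i_j(r)};g^r)$ if $i_j(r)\in\cC_j$, and $\eta_r=0$ otherwise. As $e_j$ is bounded, \eqref{eq:weights} gives $|\bar e_j-\bar\eta|\lesssim M_j/n_j$. Write $\E_{\cG}$ for expectation given $\cG$, and consider rounds $r,r'$ whose test indices in sample $j$ are $i,i'\in\cC_j$.

The pairs with $i=i'$ form a fraction $\cO(1/n_j)$ of all pairs. Integrating out the test point and using \eqref{eq:Delta} gives $\E_{\cG}\eta_r^2\lesssim\E_{\cG}\Delta$ for every $r$. Hence $|\E_{\cG}\eta_r\eta_{r'}|\lesssim\E_{\cG}\Delta$.

If $i\ne i'$, obtain $\tilde\eta_r$ from $\eta_r$ by deleting the term of $g_j^r$ that involves $X^j_{i'}$, if there is one, without changing the denominator. Likewise obtain $\tilde\eta_{r'}$ from $\eta_{r'}$ by deleting the term that involves $X^j_i$. (For DS nothing is deleted.) Each deletion changes the density estimate by $\cO(n_j^{-1}h_j^{-d/2})$ in $L_2$. Now $\tilde\eta_r$ does not involve $X^j_{i'}$, whereas $\eta_{r'}$ and $\tilde\eta_{r'}$ integrate to zero in that variable. The same holds with $r$ and $r'$ exchanged. Hence
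\[
\E_{\cG}\,\eta_r\eta_{r'}=\E_{\cG}\,(\eta_r-\tilde\eta_r)(\eta_{r'}-\tilde\eta_{r'})\lesssim n_j^{-2}h_j^{-d},
\]
by Cauchy--Schwarz and Assumption~\ref{ass}.

Averaging over all pairs gives $\E[\bar\eta^2\one_{\cE}]\lesssim\rho/n_j\le\rho^2$, and so $\E[|\bar e_j|\one_{\cE}]\lesssim\rho$.

\emph{The third term.} The function $\psi_j(\cdot;f)$ is bounded and has mean zero under $F_j$. Atomic test points contribute $\cO(M_j/n_j)$ to $\bar\psi_j$. Given $\cG$, the rest is a weighted sum of independent centered variables, with variance $\cO(1/n_j)$ by \eqref{eq:weights}. Thus $\E[|\bar\psi_j|\one_{\cE}]\lesssim\delta^{(j)}+n_j^{-1/2}$. With \eqref{eq:decomp}, this proves the risk bound.

\emph{The limit law.} If $\rho=o(N^{-1/2})$, the first two terms of \eqref{eq:decomp} are $o_P(N^{-1/2})$, and $M_j=o_P(N^{1/2})$. For DS and for one-sample LOO, all test indices of a sample have equal weight, so
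\[
\bar\psi_j=\frac{\sum_{i\in\cC_j\cap I_j'}\psi_j(X^j_i;f)+\cO(M_j)}{|\cU_j\cap I_j'|}.
\]
The sum is $\cO_P(N^{1/2})$, and the denominator is $q_j|I_j'|(1+o_P(1))$. After averaging the two halves in the case of DS, we get
\[
\hat T-T(f)=\sum_j\frac1{q_jn_j}\sum_{i=1}^{n_j}\one\{X^j_i\notin\cS_j\}\,\psi_j(X^j_i;f)+o_P(N^{-1/2}).
\]
In sample $j$ the summands are i.i.d., with mean zero, variance $q_j\mathbb V_j(\psi_j(X;f))$, and a law that does not depend on $H_j$. The samples are independent, so the central limit theorem gives \eqref{eq:clt}.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor}}

\begin{proof}
We have $(n_jh_j^d)^{-1}\asymp h_j^{2s}\asymp n_j^{-2s/(2s+d)}$, which is $o(n_j^{-1/2})$ when $s>d/2$. For fixed $H_j$, \eqref{eq:delta} shows that $\delta^{(j)}\to0$, geometrically if the support is finite. Under \eqref{eq:mass}, $\delta^{(j)}\le cn_j^{-\gamma}$. For a convolution kernel, $b_j\to0$ because $K_h$ is an approximate identity in $L_2(\R^d)$. Substituting these facts into Theorem~\ref{thm:func} gives (i)--(iii).
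\end{proof}

\end{document}
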